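# Uniqueness of equilibrium in a continuous-time aggregative model of capital accumulation with heterogeneous agents

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the one-sector Ramsey model in continuous time, with complete markets, a smooth neoclassical technology and finitely many consumers who differ in patience, initial wealth and labor productivity. Labor supply is either inelastic, or elastic with a common schedule and no wealth effect. If the consumers share an isoelastic period utility, there is at most one competitive equilibrium, however large their risk aversion. The proof slides one optimal path against another in time to show that the planner's value is supermodular in capital and each consumer's budget. Uniqueness also holds when relative risk aversion never exceeds one. Among families of period utilities whose risk aversion has a positive limit at infinity, these two cases are the only ones that guarantee uniqueness for all technologies, discount rates and endowments, initial debts included.

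## 1. Introduction

Growth models with several consumers are usually studied through a planner. Each vector of welfare weights selects an efficient path, and dynamic optimization describes that path. A market economy, however, comes with endowments rather than weights. The weights must be adjusted until every consumer meets his budget (Negishi, 1960). The theory predicts prices and the distribution of wealth only if this can be done in just one way.

Much is known about the dynamics at given weights. The most patient consumers eventually consume the whole net output (Bewley, 1982). Le Van and Vailakis (2003) prove that capital converges in the one-sector model. Le Van, Nguyen and Vailakis (2007) obtain convergence with elastic labor. They write the planner's problem so that time enters only through the weights, and establish that it is supermodular. Equilibria exist (Goenka et al., 2012), and in smooth models of this kind they are generically finite in number (Kehoe et al., 1990). These results leave uniqueness open.

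The general conditions for uniqueness, surveyed by Toda and Walsh (2024), do not settle the question. Homothetic consumers can be aggregated if their preferences are identical or their endowments proportional (Eisenberg, 1961; Chipman, 1974). Here discount rates differ, and capital is not distributed like labor. Relative risk aversion below one gives uniqueness in exchange economies (Dana, 1993), but production can destroy it (Kehoe, 1985). Results for production economies require enough substitution in both preferences and technology (Mas-Colell, 1991; Jain and Varadarajan, 2006). Results for high risk aversion concern two goods and restricted endowments (Geanakoplos and Walsh, 2018; Loi and Matta, 2026), or patient consumers with diversified tastes (Wang, 2026). A common isoelastic utility does not suffice in general: with two goods it allows three equilibria once risk aversion exceeds two (Toda and Walsh, 2017).

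This paper determines which period utilities guarantee uniqueness in the growth model. We work in continuous time, with a smooth constant-returns technology satisfying the Inada conditions. Labor supply follows a common schedule without wealth effects, which includes the inelastic case. We show that there is at most one equilibrium if

- (a) all consumers have the same constant relative risk aversion, of any size, or
- (b) relative risk aversion never exceeds one.

No restriction is placed on the number of consumers, their discount rates, the distribution of endowments or the elasticity of factor substitution. Conversely, if risk aversion has a positive limit at infinity, every family of period utilities outside (a) and (b) admits an economy with two equilibria. That economy may involve an initial debt, but none is needed for isoelastic utilities. Thus a common risk aversion of 50 guarantees uniqueness, while the pair 1.01 and 1.02 does not.

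Case (a) is the main contribution. The difficulty is that, with high risk aversion, goods at different dates are gross complements. We hold budgets fixed instead of welfare weights, as in Eisenberg (1961), and prove that more initial capital then benefits *every* consumer. Such resource monotonicity usually fails with complementary goods (Moulin and Thomson, 1988). It holds here because the tail of an optimal path is again optimal, for the shifted weights used by Le Van et al. (2007). Two economies can therefore be compared at *different* dates. We match the dates by a clock built from prices, and examine the point where one calendar is furthest behind the other. The argument is in the spirit of the sliding method of Berestycki and Nirenberg (1991). It yields a supermodularity property, which reduces equilibrium to one strictly monotone scalar equation.

As in the proof of Ramsey's conjecture by Mitra and Sorger (2013), continuous time is essential to the argument. We make no uniqueness claim for discrete time (see Example 1), or for labor supply with wealth effects.

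Section 2 sets out the economy. Section 3 studies the planner's problem. Section 4 contains the uniqueness results and the main theorem. Two proofs are deferred to the appendices.

## 2. The model

Time is $t\in[0,\infty)$. There are $m\ge 1$ consumers and one firm. Consumer $i$ has a discount rate $\rho_i>0$, initial assets $a_i\in\mathbb R$ and labor productivity $e_i\ge0$, where
$$\sum_i a_i=k_0>0,\qquad \sum_i e_i=1 .$$
He consumes $c_i(t)$ and works a fraction $L_i(t)\in[0,1]$ of his time. We put $L_i=0$ if $e_i=0$. His net consumption $x_i=c_i-e_iv(L_i)$ must be positive, and his utility is
$$U_i(x_i)=\int_0^\infty e^{-\rho_it}u_i(x_i(t))\,dt .$$
Output is $F(k,L)$, and capital depreciates at the rate $\delta\ge 0$. The following assumptions hold throughout.

**Assumption U1.** $u_i$ is $C^2$ on $(0,\infty)$, with $u_i'>0$, $u_i''<0$, $u_i'(0+)=\infty$ and $u_i'(\infty)=0$.

**Assumption U2.** Either $v\equiv0$, or $v$ is $C^1$ and strictly convex on $[0,1]$ with $v(0)=v'(0)=0$.

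**Assumption F1.** $F$ is continuous and homogeneous of degree one on $\mathbb R^2_+$, and $F(0,L)=0$.

**Assumption F2.** $F$ is $C^2$ on $\mathbb R^2_{++}$, with $F_k>0$, $F_L>0$, $F_{kk}<0$, $F_k(0+,1)=\infty$ and $F_k(\infty,1)=0$.

**Remark 1.** If $v\equiv0$, labor is inelastic. Otherwise preferences are those of Greenwood et al. (1988). They satisfy the normality inequality in Assumption U4 of Le Van et al. (2007) with equality. The constraint $L_i\le1$ may bind.

**Definition 1.** An *equilibrium* consists of plans $(c_i,L_i)_i$, a wage $w$, and positive, locally absolutely continuous paths of capital $k$ and of the present value price $p$, with $k(0)=k_0$ and $p(0)=1$, such that:

(i) each plan has finite utility and maximizes $U_i$ subject to $\int_0^\infty pc_i\le a_i+e_i\int_0^\infty pwL_i<\infty$;

(ii) $L=\sum_ie_iL_i>0$, $\ w=F_L(k,L)$ and $-\dot p/p=F_k(k,L)-\delta$;

(iii) $\dot k=F(k,L)-\delta k-\sum_ic_i$.

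Paths that agree almost everywhere are identified. We write
$$\gamma_u(x)=-xu''(x)/u'(x)$$
for relative risk aversion, and call $u$ *isoelastic* if $\gamma_u$ is constant. We also write $\xi_i=(u_i')^{-1}$, $X=\sum_ix_i$ and $\rho=\min_i\rho_i$. Integrals without limits are over $[0,\infty)$.

## 3. Planner's problem

Define net output and the surplus of labor by
$$f(k)=\max_{0\le L\le1}\,[F(k,L)-v(L)]-\delta k,\qquad \omega(k)=f(k)-kf'(k).$$
A path $(k,x)$ is *feasible from* $k_0$ if $k\ge0$ is locally absolutely continuous, each $x_i$ is positive, $k(0)=k_0$ and $\dot k=f(k)-X$. Given weights $\lambda\in\mathbb R^m_{++}$, the planner solves
$$\max\ \sum_i\lambda_iU_i(x_i)\quad\text{over the paths feasible from }k_0. \tag{P}$$

### 3.1. Preliminary results

**Lemma 1.** *The function $f$ is continuous on $\mathbb R_+$ and $f(0)=0$. On $(0,\infty)$ it has a strictly decreasing, locally Lipschitz derivative, with $f'(0+)=\infty$ and $f'(\infty)=-\delta$. In particular, $\omega$ is positive and increasing.*

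**Proof.** The case $v\equiv0$ is immediate, so let $v$ be strictly convex. Homogeneity gives $F_{kL}>0$ and $F_{LL}<0$. The maximizer $L(k)$ is therefore unique and nondecreasing. It is positive because $v'(0)=0$. With $\kappa=k/L(k)$, the envelope theorem gives $f'(k)=F_k(\kappa,1)-\delta$.

Let $\tilde k>k$. If $\tilde L=L$, then $\tilde\kappa>\kappa$. If $\tilde L>L$, then $F_L(\tilde\kappa,1)\ge v'(\tilde L)>v'(L)=F_L(\kappa,1)$, and again $\tilde\kappa>\kappa$. Hence $1<\tilde\kappa/\kappa\le\tilde k/k$, so $f'$ is strictly decreasing and locally Lipschitz.

Since $\kappa\ge k$, we have $f'(\infty)=-\delta$. If $\kappa$ stayed away from zero as $k\to0$, then $L\to0$ and $F_L(\kappa,1)=v'(L)\to0$, which is impossible. Thus $f'(0+)=\infty$. □

We say that a positive path $(k,p,x)$ on $[0,\infty)$ is *supported by $\lambda$ from $k_0$* if
$$\dot k=f(k)-X,\qquad \dot p=-f'(k)p,\qquad x_i=\xi_i(pe^{\rho_it}/\lambda_i),\qquad k(0)=k_0, \tag{1}$$
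the quantities $U_i(x_i)$ and $\int p\,\omega(k)$ are finite, and $pk\to0$.

Multiplying $p$ and $\lambda$ by the same positive constant preserves this property. Moreover, *the tail of a supported path, restarted at date $t$, is supported by $(\lambda_ie^{-\rho_it})_i$ from $k(t)$*.

**Lemma 2.** *Let $(k,p,x)$ be supported by $\lambda$ from $k_0$, and let $(\tilde k,\tilde x)$ be feasible from $\tilde k_0$. Then*
$$\int pX=p(0)k_0+\int p\,\omega(k), \tag{2}$$
$$\sum_i\lambda_i\,[U_i(\tilde x_i)-U_i(x_i)]\le\int p(\tilde X-X)\le p(0)(\tilde k_0-k_0). \tag{3}$$
*In particular, a supported path solves Problem (P).*

**Proof.** By concavity of $f$,
$$\frac{d}{dt}(p\tilde k)=p\,[f(\tilde k)-f'(k)\tilde k-\tilde X]\le p\,[\omega(k)-\tilde X],$$
with equality for the supported path itself. Integrate, using $p\tilde k\ge0$ and $pk\to0$. This gives (2) and the second inequality in (3). The first follows from the concavity of $u_i$ and from $\lambda_ie^{-\rho_it}u_i'(x_i)=p$. □

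**Proposition 1.** *Equilibria correspond one-to-one to the paths that are supported from $k_0$ by some $\lambda$ and satisfy*
$$p(0)=1,\qquad \int px_i=a_i+e_iH\ \text{ for all } i,\qquad\text{where } H=\int p\,\omega(k). \tag{4}$$

**Proof.** In equilibrium, every consumer with $e_i>0$ chooses the unique maximizer of $wL_i-v(L_i)$. All these consumers therefore work the same hours $L$. Since $w=F_L(k,L)$, this $L$ attains the maximum that defines $f(k)$. It follows that $\dot k=f(k)-X$, $\dot p=-f'(k)p$ and $wL-v(L)=\omega(k)$.

Budgets bind, which gives (4). The first-order condition for $x_i$ gives (1), with $1/\lambda_i$ the multiplier of the budget constraint. Adding the budgets and integrating $d(pk)/dt=p[\omega(k)-X]$ shows that $pk\to0$.

Conversely, given such a path, let workers supply the maximizing $L$, and put $w=F_L(k,L)$ and $c_i=x_i+e_iv(L)$. The budget integrals are finite, since $v$ is bounded and $p$ is integrable by Proposition 2 and Lemma 3 below. The plans are optimal by concavity. □

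Define $k^s$ and $\underline k\le k^s$ by $f'(k^s)=\rho$ and $f'(\underline k)=\max_i\rho_i$. The next result is the counterpart of the convergence theorems of Le Van and Vailakis (2003) and Le Van et al. (2007).

**Proposition 2.** *For every $k_0>0$ and $\lambda\in\mathbb R_{++}^m$ there is a supported path such that*
$$k(t)\to k^s,\qquad e^{\rho t}p(t)\to\mu^s,\qquad \min\{k_0,\underline k\}\le k(t)\le\max\{k_0,k^s\}.$$
*Here $\mu^s\in(0,\infty)$ solves $\sum_{i:\rho_i=\rho}\xi_i(\mu^s/\lambda_i)=f(k^s)$.*

**Proof.** See Appendix A. □

**Lemma 3.** *Let two paths be supported from the same $k_0$, by $\lambda$ and by $\tilde\lambda\ge\lambda$. Then $\tilde p\ge p$, and $\tilde p(0)>p(0)$ if $\tilde\lambda\ne\lambda$. Consequently, each $(k_0,\lambda)$ has exactly one supported path, and for arbitrary weights*
$$p\,\min_i(\tilde\lambda_i/\lambda_i)\le\tilde p\le p\,\max_i(\tilde\lambda_i/\lambda_i). \tag{5}$$

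**Proof.** Suppose that $\tilde p<p$ somewhere. Let $(t_0,t_1)\subset(0,\infty)$ be a maximal open interval on which this holds. On it, $\tilde X>X$.

If $t_0=0$, then $\tilde k(t_0)=k(t_0)$. If $t_0>0$, the ratio $\tilde p/p$ has a nonpositive derivative at $t_0$, so $\tilde k(t_0)\le k(t_0)$. In both cases the capital equation gives $\tilde k<k$ on $(t_0,t_1)$. Hence $\tilde p/p$ decreases there, and $t_1=\infty$. But then $\int_{t_0}^\infty p(\tilde X-X)>0$, which contradicts (3) applied to the tails.

If $\tilde\lambda\ne\lambda$ and $\tilde p(0)=p(0)$, then $\tilde X(0)>X(0)$. For small $t>0$ this gives $\tilde k<k$, and hence $\tilde p<p$, a contradiction.

Uniqueness follows by taking $\tilde\lambda=\lambda$, and (5) follows by rescaling. □

### 3.2. Value function at given budgets

In this subsection, and in Section 4 through Proposition 6, all consumers have the same constant risk aversion $\gamma>1$. After an affine normalization, $u_i(x)=x^{1-\gamma}/(1-\gamma)$. Put
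$$\eta=1/\gamma,\qquad g_i=\eta\rho_i,\qquad J_i(x_i)=\int e^{-\rho_it}x_i^{1-\gamma},\qquad \varphi_i=-\frac{\ln J_i}{\gamma-1}.$$
Thus $e^{\varphi_i}$ is a utility index that is homogeneous of degree one. For budgets $b\in\mathbb R^m_{++}$, consider the welfare problem of Eisenberg (1961):
$$W(k_0,b)=\sup\Big\{\sum_ib_i\varphi_i(x_i):\ (k,x)\text{ is feasible from }k_0\Big\}. \tag{Q}$$

**Proposition 3.** *Let $k_0>0$ and $b\in\mathbb R^m_{++}$.*

(i) *Exactly one supported path from $k_0$ satisfies $\int px_i=b_i$ for all $i$. It solves Problem (Q). Denote its initial price by $q(k_0,b)$ and its vector $(\varphi_i)_i$ by $\varphi(k_0,b)$.*

(ii) *$W(\cdot,b)$ is concave and differentiable, with derivative $q(\cdot,b)$. The function $W(k_0,\cdot)$ is convex, with subgradient $\varphi(k_0,b)$ at $b$.*

(iii) *$q$ is continuous in $k_0$. It is continuous and homogeneous of degree one in $b$.*

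**Proof.** (i) Let $V(\lambda)$ be the minimum of $\sum_i\lambda_iJ_i$ over the paths feasible from $k_0$. It is attained by the path supported by $\lambda$. The function $V$ is concave, hence continuous on $\mathbb R^m_{++}$.

By (2) and (3), $\int_0^1X$ is bounded over feasible paths. By Jensen's inequality, each $J_i$ is then bounded away from zero. Therefore $V(\lambda)-\sum_ib_i\ln\lambda_i$ attains its minimum at some $\lambda\in\mathbb R^m_{++}$.

Let $J_i$ be the values along the path supported by this $\lambda$. The function $\lambda'\mapsto\sum_i(\lambda_i'J_i-b_i\ln\lambda_i')$ lies above the function just minimized and agrees with it at $\lambda$. So it too is minimized at $\lambda$, which gives $b_i=\lambda_iJ_i=\int px_i$.

Now take any supported path with these expenditures. By (1),
$$x_i=\frac{b_i}{P_i}\,e^{-g_it}p^{-\eta},\qquad \varphi_i=\ln b_i-\frac{\ln P_i}{1-\eta},\qquad\text{where } P_i=\int e^{-g_it}p^{1-\eta}. \tag{6}$$
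Let $\tilde x$ be feasible from $\tilde k_0$. Hölder's inequality gives
$$P_i\le J_i(\tilde x_i)^{\eta}\Big(\int p\tilde x_i\Big)^{1-\eta},$$
that is, $b_ie^{\tilde\varphi_i-\varphi_i}\le\int p\tilde x_i$. Equality holds only if $\tilde x_i$ is proportional to $x_i$. Together with (3), this yields
$$\sum_ib_i(\tilde\varphi_i-\varphi_i)\le\sum_ib_i\big(e^{\tilde\varphi_i-\varphi_i}-1\big)\le p(0)(\tilde k_0-k_0). \tag{7}$$
When $\tilde k_0=k_0$, the left side is negative unless $\tilde x=x$. So $x$ is the unique solution of (Q). It determines $p$ up to scale, and the budgets fix the scale.

(ii) By (7), $q(k_0,b)$ is a supergradient of $W(\cdot,b)$ at every $k_0$. Hence $W(\cdot,b)$ is concave.

For differentiability we use the device of Benveniste and Scheinkman (1979). For small $|d|$, replace $k(t)$ by $k(t)+d(1-t)$ on $[0,1]$, and let consumer 1 absorb the change in consumption. The resulting welfare is at most $W(k_0+d,b)$, with equality at $d=0$. Its derivative at $d=0$ is
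$$\int_0^1p\,[f'(k)(1-t)+1]\,dt=p(0).$$
Thus $W(\cdot,b)$ is differentiable. The assertions about $b$ hold because $W(k_0,\cdot)$ is a maximum of linear functions.

(iii) A differentiable concave function has a continuous derivative. If $b^n\to b$, then $W(\cdot,b^n)\to W(\cdot,b)$ pointwise, so the derivatives of these concave functions converge. Homogeneity follows by rescaling $p$ and $\lambda$. □

## 4. Dynamic equilibrium properties

By Propositions 1 and 3, an equilibrium is determined by the single number $H$, and this number satisfies
$$q(k_0,\,a+He)=1, \tag{8}$$
where $a=(a_i)_i$ and $e=(e_i)_i$. It therefore suffices to show that $q$ is strictly increasing in each budget. Since $q$ is the derivative of $W$ in $k_0$, this is a supermodularity property of $W$. We establish it by varying capital first.

Attach to a supported path the clock
$$\tau(t)=\int_0^tp^{1-\eta}.$$
Integration by parts expresses every price index in (6) through this one function:
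$$P_i=g_i\int e^{-g_it}\tau(t)\,dt. \tag{9}$$

**Proposition 4.** *Fix $b$, and consider the paths of Proposition 3 from $k_0$ and from $\tilde k_0>k_0$. Then $\tilde\tau(t)<\tau(t)$ for all $t>0$. Hence $\tilde P_i<P_i$ and $\varphi_i(\tilde k_0,b)>\varphi_i(k_0,b)$ for every $i$.*

**Proof.** By Proposition 2, $S=\tau(\infty)$ is finite. Let $T:[0,S)\to[0,\infty)$ be the inverse of $\tau$, and put $T=+\infty$ on $[S,\infty)$. For $s<S$, let
$$K(s)=k(T(s)),\qquad A(s)=p(T(s))^{1-\eta}.$$
From (1),
$$T'=1/A,\qquad A'=-(1-\eta)f'(K). \tag{10}$$

Let $J_i(s)$ be the value of $J_i$ for the tail of the path restarted at date $T(s)$. By (6),
$$J_i(s)=b_i^{1-\gamma}P_i^{\gamma-1}e^{\rho_iT(s)}\int_s^\infty e^{-g_iT(\sigma)}d\sigma .$$
Since $P_i=\int e^{-g_iT(\sigma)}d\sigma$ and $\rho_i=(\gamma-1)g_i+g_i$, this becomes
$$J_i(s)=b_i^{1-\gamma}\left(\int_0^\infty e^{-g_i[T(\sigma)-T(s)]}d\sigma\right)^{\gamma-1}\int_s^\infty e^{-g_i[T(\sigma)-T(s)]}d\sigma . \tag{11}$$
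Only differences of dates appear in (11).

Define the same objects for the second path, and let
$$\Delta(s)=\tilde T(s)-T(s),\qquad s\in I=[0,\min\{S,\tilde S\}).$$
We have $\Delta(0)=0$. The function $\Delta$ is not constant, since otherwise (10) would give $f'(\tilde k_0)=f'(k_0)$.

**Claim 1.** *If $\tilde S\le S$ and $\Delta$ attains its minimum over $I$ at $s$, then $\tilde K(s)>K(s)$ and $s=0$.*

For $\sigma\in I$ we have $\tilde T(\sigma)-\tilde T(s)\ge T(\sigma)-T(s)$, with strict inequality on some interval. For $\sigma\notin I$ we have $\tilde T(\sigma)=\infty$. So (11) gives $\tilde J_i(s)<J_i(s)$ for every $i$.

In other words, every consumer strictly prefers the tail of the second path from date $\tilde T(s)$ to the tail of the first from date $T(s)$. The former is feasible from $\tilde K(s)$, and the latter is supported from $K(s)$. By (3), $\tilde K(s)>K(s)$.

Suppose that $s>0$. Then $\Delta'(s)=0$, so $\tilde A(s)=A(s)$. By (10),
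$$(\tilde A-A)'(s)=(1-\eta)\,[f'(K(s))-f'(\tilde K(s))]>0 .$$
Hence $\Delta'=1/\tilde A-1/A<0$ just to the right of $s$. This contradicts minimality and proves the claim.

The proof of Claim 1 did not use the order of $k_0$ and $\tilde k_0$, so the two paths may be interchanged. If $S\le\tilde S$ and $\Delta$ attained its maximum over $I$, we would obtain $k_0>\tilde k_0$. That case is therefore impossible.

Next, $\Delta$ has a limit $\ell$ at the right end of $I$. If $\tilde S<S$, then $\ell=+\infty$. If $S<\tilde S$, then $\ell=-\infty$. If $S=\tilde S$, Proposition 2 gives
$$S-s\sim\frac{(\mu^s)^{1-\eta}}{(1-\eta)\rho}\,e^{-(1-\eta)\rho T(s)}\qquad\text{as } s\uparrow S,$$
and likewise for the second path. In this case $\ell=\rho^{-1}\ln(\tilde\mu^s/\mu^s)$.

Suppose that $\ell\le0$. Then $S\le\tilde S$, and $\Delta$ attains its maximum because $\Delta(0)=0$. We have just excluded this. Hence $\ell>0$, so $\tilde S\le S$ and $\Delta$ attains its minimum. By Claim 1 it does so only at zero.

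Thus $\tilde T>T$ on $(0,\tilde S)$, which means that $\tilde\tau<\tau$ on $(0,\infty)$. The remaining assertions follow from (9) and (6). □

To exclude an interval of solutions of (8), we need each gain to be of first order.

**Lemma 4.** *For all $k_0$, $b$ and $i$,*
$$\liminf_{d\downarrow0}\ \frac{\varphi_i(k_0+d,b)-\varphi_i(k_0,b)}{d}>0 .$$

**Proof.** Let tildes refer to $k_0+d$. Put $\zeta_i=\tilde\varphi_i-\varphi_i$ and $B=\sum_ib_i$. Applying (7) in both directions gives
$$\sum_ib_i(e^{\zeta_i}-1)\le qd,\qquad \sum_ib_i\zeta_i\ge\sum_ib_i(1-e^{-\zeta_i})\ge\tilde qd .$$
Subtract, and use $e^\zeta+e^{-\zeta}-2\ge\zeta^2$ and the Cauchy–Schwarz inequality:
$$(q-\tilde q)d\ge\sum_ib_i\zeta_i^2\ge\tilde q^{\,2}d^2/B .$$
Let $\psi=\ln(p/\tilde p)$ and $\varepsilon=q/(4B)$. Since $\tilde q\to q$, we have $\psi(0)\ge(q-\tilde q)/q\ge2\varepsilon d$ for small $d$.

By Lemma 1 there is a constant $\Lambda>0$, independent of $d$, such that
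$$f(z)-f(k(t))\le\Lambda(z-k(t)),\qquad f'(k(t))-f'(z)\le\Lambda(z-k(t))$$
whenever $t\le1$ and $z\ge k(t)$. Choose $t_0\in(0,1]$ with $\Lambda e^{\Lambda}t_0\le\varepsilon$.

As long as $t\le t_0$ and $\psi$ remains nonnegative, (6) and Proposition 4 give $\tilde x_i/x_i=(P_i/\tilde P_i)e^{\eta\psi}\ge1$. Gronwall's inequality then gives $\tilde k-k\le de^{\Lambda t}$, and so
$$\dot\psi=f'(\tilde k)-f'(k)\ge-\Lambda e^\Lambda d .$$
It follows that $\psi\ge\varepsilon d$ on all of $[0,t_0]$.

On this interval, $\tilde\tau\le e^{-(1-\eta)\varepsilon d}\tau$. Beyond it, $\tilde\tau\le\tau$ by Proposition 4. By (9),
$$P_i-\tilde P_i\ge\big(1-e^{-(1-\eta)\varepsilon d}\big)\,g_i\int_0^{t_0}e^{-g_it}\tau(t)\,dt .$$
The result follows, since $\zeta_i\ge(P_i-\tilde P_i)/P_i$ by (6). □

**Proposition 5.** *If $\tilde b\ge b$ and $\tilde b\ne b$, then $q(k_0,\tilde b)>q(k_0,b)$.*

**Proof.** Let $b^\theta=b+\theta(\tilde b-b)$. A convex function of one variable is the integral of any selection of its subgradients. Hence, for every $k>0$,
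$$W(k,\tilde b)-W(k,b)=\int_0^1(\tilde b-b)\cdot\varphi(k,b^\theta)\,d\theta .$$
Take the difference between $k=k_0+d$ and $k=k_0$, divide by $d$, and let $d\downarrow0$ along a sequence. The left side tends to $q(k_0,\tilde b)-q(k_0,b)$. On the right, the integrands are nonnegative by Proposition 4. Their lower limit is positive at every $\theta$ by Lemma 4. Fatou's lemma completes the proof. □

**Proposition 6.** *If all consumers have the same constant relative risk aversion $\gamma>1$, there is at most one equilibrium. If also $a_i\ge0$ and $e_i>0$ for all $i$, there is exactly one.*

**Proof.** In equilibrium, $a+He\in\mathbb R^m_{++}$ and (8) holds. By Proposition 5, at most one $H$ has these properties. By Proposition 3(i), it determines the path.

Now let $a_i\ge0$ and $e_i>0$ for all $i$. The function $Q(H)=q(k_0,a+He)$ is continuous on $(0,\infty)$. It satisfies $Q(H)\ge Hq(k_0,e)$, so $Q(H)>1$ for large $H$. By (2),
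$$k_0+H=Q(H)k_0+\int p\,\omega(k). \tag{12}$$
Let $k_1=\min\{k_0,\underline k\}$. By Proposition 2, the last integral is at least $Q(H)\,\omega(k_1)/f'(k_1)$. So $Q(H)<1$ for small $H$.

Hence $Q(H)=1$ for some $H$. Then (12) gives $H=\int p\,\omega(k)$, and (4) holds. □

We now return to general period utilities. The next proof adapts the usual gross substitutes argument on welfare weights (Dana, 1993). It survives production because labor income depends on prices only through $H$.

**Proposition 7.** *If $\gamma_{u_i}(x)\le1$ for all $i$ and $x$, there is at most one equilibrium.*

**Proof.** Label two equilibria so that $\tilde H\ge H$. Let $j$ attain $\theta=\min_i\tilde\lambda_i/\lambda_i$. By (5), $\tilde p\ge\theta p$. Evaluating at $t=0$ gives $\theta\le1$.

The hypothesis says that $z\xi_j(z)$ is nonincreasing in $z$. We have $px_j=\lambda_je^{-\rho_jt}z\xi_j(z)$ with $z=pe^{\rho_jt}/\lambda_j$, and $\tilde z\ge z$. Hence $\tilde p\tilde x_j\le\theta px_j$. By (4),
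$$0<\int px_j\le\int\tilde p\tilde x_j\le\theta\int px_j .$$
So $\theta=1$ and $\tilde\lambda\ge\lambda$. Since $\tilde p(0)=p(0)$, Lemma 3 gives $\tilde\lambda=\lambda$, and the paths coincide. □

For the converse we add a regularity condition.

**Assumption U3.** As $x\to\infty$, $\gamma_u(x)$ has a limit in $(0,\infty]$.

**Proposition 8.** *Let $\mathcal U$ be a family of functions satisfying U1 and U3. Suppose that the set $\Gamma=\{\gamma_u(x):u\in\mathcal U,\ x>0\}$ has more than one element and that $\sup\Gamma>1$. Then some economy with period utilities in $\mathcal U$ and inelastic labor has at least two equilibria. If the members of $\mathcal U$ are isoelastic, it can be chosen with $a_i\ge0$ for all $i$.*

**Proof.** See Appendix B. □

Propositions 6–8 together give the main result.

**Theorem.** *Let $\mathcal U$ be a nonempty family of functions satisfying U1. Consider all economies of Section 2 with period utilities in $\mathcal U$. Each of them has at most one equilibrium if*

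(a) *the members of $\mathcal U$ have one and the same constant relative risk aversion, or*

(b) *the relative risk aversion of every member of $\mathcal U$ is everywhere at most one.*

*If the members of $\mathcal U$ satisfy U3 and neither (a) nor (b) holds, one of these economies has at least two equilibria.*

**Remark 2.** The tail of an equilibrium, with prices renormalized, is an equilibrium for the assets held at that date. Since debts are allowed, the theorem applies to every tail. Under (a) or (b), current prices and quantities are therefore functions of the current distribution of wealth alone. By Proposition 2, capital converges to $k^s$, and the net consumption of every consumer with $\rho_i>\rho$ tends to zero.

The proof of Proposition 4 requires the lag between two paths to vary continuously. The following example shows what can happen when it cannot. Its technology has fixed coefficients, so that the equilibria can be written down.

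**Example 1.** Let time be discrete, with one unit of labor and gross output $k+\min\{k,L\}$. Consumer 1 owns the initial stock $k_0=11.8$, and consumer 2 owns the labor. Both have constant risk aversion $\gamma$. Their discount factors are $(2/5)^\gamma$ and $(1/2)^\gamma$.

For $\pi\in[1/2,1]$, take the prices $p_0=p_1=1$ and $p_t=2^{2-t}\pi$ for $t\ge2$. The associated wages are $1,\,1,\,2-1/\pi,\,0,\,0,\dots$, so the two incomes are $11.8$ and $1+2\pi$. Profits are maximized if $k_1>1$, if $k_t<1$ for $t\ge3$, and if one of the following holds:
$$k_2=1;\qquad k_2>1\text{ and }\pi=1;\qquad k_2<1\text{ and }\pi=1/2 .$$

Let $C_t$ be aggregate demand, and choose the stocks so that markets clear at all dates $t\ge1$. The market at date 0 then clears by Walras' law. The output needed at date 2 is $Y(\pi)=\sum_{t\ge2}2^{2-t}C_t$, and $k_2-1$ has the sign of $Y(\pi)-2$. As $\gamma\to\infty$, uniformly in $\pi$,
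$$Y(\pi)-2\ \to\ \frac{11.8}{7+\pi}-\frac{8}{4.5+\pi}.$$
This limit lies in $(-0.1,0.1)$. It is negative at $\pi=1/2$ and positive at $\pi=1$.

In the limit, $C_{t+1}\le C_t/2$. Hence $k_t\le Y/4<1$ for $t\ge3$, and $k_1=C_1+k_2-1>3Y/2-1>1$. For large $\gamma$ there are thus at least three equilibria: $\pi=1/2$, $\pi=1$, and an interior solution of $Y(\pi)=2$.

## Appendix A

**Proof of Proposition 2.** Put $\mu=e^{\rho t}p$ and $y^s=f(k^s)>0$. System (1) becomes
$$\dot k=f(k)-X(t,\mu),\qquad \dot\mu=(\rho-f'(k))\mu,\qquad X(t,\mu)=\sum_i\xi_i\big(\mu e^{(\rho_i-\rho)t}/\lambda_i\big).$$
In $\mu$, the function $X$ decreases strictly from $\infty$ to $0$. In $t$ it is nonincreasing, with limit $X_\infty(\mu)=\sum_{i:\rho_i=\rho}\xi_i(\mu/\lambda_i)$. By definition, $X_\infty(\mu^s)=y^s$.

The system is locally Lipschitz on $\mathbb R^2_{++}$. For $\mu_0>0$, consider the maximal solution from $(k_0,\mu_0)$. On bounded time intervals, $k$ has an upper bound independent of $\mu_0$, and $\mu\le\mu_0e^{(\rho+\delta)t}$. On such intervals $\mu$ stays away from zero if $k$ does. So a solution has a finite lifetime only if $\liminf k=0$ at its end.

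Let $\mathcal A$ be the set of $\mu_0$ with finite lifetime. Let $\mathcal B$ be the set of $\mu_0$ such that, at some date, $k>k^s$ and $X(t,\mu)<y^s$.

*Step 1: $\mathcal A$ and $\mathcal B$ are open, disjoint and nonempty.*

The set $\mathcal B$ is open by continuous dependence. Once its two inequalities hold, $\mu$ rises and $X$ falls as long as $k>k^s$. The stock cannot return to $k^s$, where $\dot k=y^s-X$ would be positive. So $\mathcal A\cap\mathcal B=\emptyset$.

Let $\mu_0\in\mathcal A$ have lifetime $t^*$. There is $\varepsilon>0$ such that every solution starting below $2\mu_0$ has $X\ge2\varepsilon$ up to date $t^*+1$, as long as it exists. Choose $k_1\in(0,\varepsilon)$ with $f<\varepsilon$ on $[0,k_1]$, and $t<t^*$ with $k(t)<k_1$. Nearby solutions also have $k(t)<k_1$. They then satisfy $\dot k<-\varepsilon$ and end before $t+1$. So $\mathcal A$ is open.

For small $\mu_0$, $X$ is so large on $[0,1]$ that capital is exhausted. Hence $\mathcal A\neq\emptyset$. The solution of $\dot k=f(k)$ from $k_0$ exceeds $k^s$ at some date $t_1$. As $\mu_0\to\infty$, $X$ tends to zero uniformly on $[0,t_1]$, and $k$ approaches that solution. Hence $\mathcal B\ne\emptyset$.

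*Step 2: convergence.*

Since $(0,\infty)$ is connected, some $\mu_0$ lies in neither set. Consider its solution, which is defined for all $t$.

We never have both $k<k^s$ and $\mu<\mu^s$. Otherwise $\mu$ would fall from then on, $\dot k\le y^s-X_\infty(\mu)$ would stay below a negative constant, and $\mu_0$ would lie in $\mathcal A$. Thus $\mu<\mu^s$ implies $\dot\mu\ge0$, and $\min\{\mu,\mu^s\}$ is nondecreasing.

For each $\varepsilon>0$, we have $X(t,\mu^s+\varepsilon)<y^s$ for large $t$. Since $\mu_0\notin\mathcal B$, the function $\max\{\mu,\mu^s+\varepsilon\}$ is eventually nonincreasing. These two facts show that $\mu$ has a limit $\mu_\infty\in(0,\infty)$. In particular, $X$ is bounded.

Hence $\dot k$ is bounded while $k$ is near $k^s$. Fix a small $\varepsilon>0$. If $|k(t)-k^s|\ge\varepsilon$, then $k$ remains at least $\varepsilon/2$ away from $k^s$ for a length of time independent of $t$. During that time $\ln\mu$ changes by at least a fixed amount. As $\mu$ converges, this cannot happen at arbitrarily late dates. So $k\to k^s$. Then $\dot k\to y^s-X_\infty(\mu_\infty)$, which forces $\mu_\infty=\mu^s$.

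It follows that $pk\to0$ and $\int p\,\omega(k)<\infty$. Utilities are finite because $x_i$ is bounded above and, by concavity, $e^{-\rho_it}u_i(x_i)\ge e^{-\rho_it}u_i(1)-p/\lambda_i$. The path is therefore supported.

*Step 3: bounds.*

We have $\ddot k=f'(k)\dot k-\dot X$. When $k>k^s$, every $x_i$ falls. So if $k>k^s$ and $\dot k>0$ at some date, both inequalities persist, contradicting $k\to k^s$. When $k<\underline k$, every $x_i$ rises, and the same reasoning excludes $\dot k<0$. The two bounds follow. □

## Appendix B. Multiplicity of equilibria

**Proof of Proposition 8.** The economy has $N$ identical capitalists, with utility $u\in\mathcal U$ and discount rate $1$. It has one worker, with utility $\hat u\in\mathcal U$ and discount rate $\rho\in(0,1)$. We first hold output constant and show that the capitalists' expenditure is not monotone in their welfare weight. We then introduce production.

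*Step 1: choice of preferences.*

Put $G=1-\rho$. Given $x_0>0$, define $z(t)$ by $\hat u'(z(t))=\hat u'(x_0)e^{-Gt}$. Then $z$ increases to infinity, and $\dot z/z=G/\gamma_{\hat u}(z)$. We claim that $u,\hat u,G,x_0$ and a level $y>0$ can be chosen so that $\gamma:=\gamma_u(y)>1$ and
$$\frac{\gamma}{\gamma-1}\,x_0<\int e^{-t}z(t)\,dt<\infty. \tag{B.1}$$

Let $\bar\gamma=\sup\Gamma$. Choose $\hat u$ and $x_0$ with $\gamma_{\hat u}(x_0)<\bar\gamma$, and let $\ell$ be the limit of $\gamma_{\hat u}$ at infinity.

Suppose first that $\ell\ge1$. The integral is then finite for every $G<1$. As $G\uparrow1$, it increases to its value at $G=1$. For $G=1$ we have $z(t)>x_0e^{t/\bar\gamma}$ for all $t>0$, so that value exceeds $x_0/(1-1/\bar\gamma)$. Here $1/\infty=0$. It suffices to take $G$ close to 1 and $\gamma\in\Gamma$ with $1/\gamma$ close to $1/\bar\gamma$.

Suppose next that $\ell<1$. Fix any $\gamma>1$ in $\Gamma$, and choose $0<\ell_1<\ell<\ell_2<\gamma\ell_1$. Increase $x_0$ until $\ell_1\le\gamma_{\hat u}\le\ell_2$ on $[x_0,\infty)$. For $G\in(\ell_2/\gamma,\ell_1)$ we have
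$$1/\gamma<G/\ell_2\le\dot z/z\le G/\ell_1<1,$$
which gives (B.1).

*Step 2: constant output.*

Let $Y=Ny+x_0$. For $\theta\in(0,Y)$, give each capitalist the weight $1/u'(\theta/N)$ and the worker the weight $1/\hat u'(Y-\theta)$. Let $p(t)$ be the price at which the demands in (1) add up to $Y$. Let $C(t)$ be the capitalists' total consumption. Then $p(0)=1$, and $C$ decreases strictly from $\theta$ to $0$.

Differentiating the market-clearing condition gives $-\dot p/p=R(C)$. Here $R(C)\in(\rho,1)$ is the average of $1$ and $\rho$ with weights proportional to
$$\frac{C}{\gamma_u(C/N)}\qquad\text{and}\qquad\frac{Y-C}{\gamma_{\hat u}(Y-C)} .$$
In particular, $e^{-t}\le p\le e^{-\rho t}$.

Let $M(\theta)=\int pC$. By dominated convergence, $M$ is continuous. Since $M(\theta)\le\theta/\rho$, we have $M(0+)=0$. As $\theta\uparrow Y$, the worker's weight vanishes, so $C(t)\to Y$ and $p(t)\to e^{-t}$. Hence $M(Y-)=Y$.

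We claim that $M(Ny)>Y$ for large $N$. Let $\theta=Ny$, and let $\hat x(t)$ be the worker's consumption. The bounds on $p$ give $x_0\le\hat x\le z$. Each capitalist consumes $c=y-(\hat x-x_0)/N$, and $p=e^{-t}u'(c)/u'(y)$. So $c\to y$ and $\hat x\to z$ pointwise as $N\to\infty$.

Put $h(c)=cu'(c)/u'(y)$. Then $h(y)=y$, $h'(y)=1-\gamma$, and
$$M(Ny)-Ny=\int e^{-t}\,N\,[h(c)-h(y)]\,dt .$$
Since $h$ is positive and differentiable at $y$, there is $\Lambda>0$ with $h(c)-h(y)\ge-\Lambda(y-c)$ on $(0,y]$. The integrand is therefore at least $-\Lambda e^{-t}z$, which is integrable. Fatou's lemma and (B.1) give
$$\liminf_{N\to\infty}\,[M(Ny)-Ny]\ge(\gamma-1)\int e^{-t}(z-x_0)\,dt>x_0 .$$
This proves the claim. Fix such an $N$.

*Step 3: choice of endowments.*

By Step 2, $M$ has a largest maximizer $\theta_2\in(0,Y)$. We choose $\theta_1<\theta_2<\theta_3$ in $(0,Y)$ and positive numbers $\bar a$, $k_0$ such that
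$$\max\{M(\theta_1),M(\theta_3)\}<\bar a<M(\theta_2),\qquad k_0R(C)\le Y\ \text{ for all } C\le\theta_3. \tag{B.2}$$
In general, take $\theta_1$ small, any $\theta_3>\theta_2$, a suitable $\bar a$, and $k_0=Y$.

If $u$ and $\hat u$ are isoelastic, we can arrange that $k_0=\bar a$. Since tails are paths of the same kind, $p(t)M(C(t))=\int_t^\infty pC$. Hence
$$\frac d{dt}M(C)=R(C)M(C)-C .$$
This derivative vanishes when a path starting above $\theta_2$ passes through $\theta_2$. So $R(\theta_2)M(\theta_2)=\theta_2<Y$. Take $\theta_3$ so close to $\theta_2$ that $R(\theta_3)M(\theta_2)<Y$. In the isoelastic case $R$ is increasing, so (B.2) can be satisfied with $k_0=\bar a$.

Give each capitalist the assets $\bar a/N$ and no labor. Give the worker the assets $k_0-\bar a$ and all the labor.

*Step 4: production.*

Let $\alpha=Y/k_0$. By (B.2), $\alpha>\rho$. Approximate the step function $\alpha\mathbf 1_{(0,k_0]}$ from above, within $1/n$ in $L^1$, by a smooth function that has a negative derivative and decreases from $\infty$ to $0$. Its primitive $f_n$, with $f_n(0)=0$, satisfies
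$$\min\{\alpha k,Y\}\le f_n(k)\le\min\{\alpha k,Y\}+1/n,\qquad f_n'(k_0)>\rho .$$
The technology $F_n(k,L)=Lf_n(k/L)$ satisfies F1 and F2. With $\delta=0$ and $v\equiv0$, its net output is $f_n$.

For the weights indexed by $\theta$, let $(k_n,p_n)$ be the supported path from $k_0$. Let $X_n$ be total consumption and $C_n$ that of the capitalists. Define
$$M_n(\theta)=\frac1{p_n(0)}\int p_nC_n .$$
By Proposition 2, $k_n$ never exceeds its limit, so $e^{\rho t}p_n$ is nonincreasing. The limit of $e^{\rho t}p_n$ is at least $\hat u'(Y+1)/\hat u'(Y-\theta)$, because $f_n\le Y+1$. Hence
$$p_n\le p_n(0)e^{-\rho t},\qquad X_n\le\bar X, \tag{B.3}$$
where $\bar X$ is independent of $n$ and $t$ and locally bounded in $\theta$. By (5) and dominated convergence, $M_n$ is continuous.

Now let $\theta\in\{\theta_1,\theta_2,\theta_3\}$. Let $p$ be the price of Step 2, and put $r=-\dot p/p$. By (B.2), $0\le r\le\alpha$. Direct differentiation gives
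$$\begin{aligned}\frac d{dt}\big[(p_n-p)(k_n-k_0)\big]={}&(p_n-p)(Y-X_n)\\&+p_n\big[f_n(k_n)+f_n'(k_n)(k_0-k_n)-Y\big]\\&+p\,\big[Y+r(k_n-k_0)-f_n(k_n)\big].\end{aligned}$$
The first bracket on the right is at least $f_n(k_0)-Y\ge0$. The second is at least $-1/n$. The left side integrates to zero. Therefore
$$\int(p_n-p)(Y-X_n)\le\frac1{n\rho}.$$

At each date, $Y$ and $X_n$ are the values at $p$ and $p_n$ of the same strictly decreasing demand function. The integrand is thus nonnegative, and $p_n\to p$ almost everywhere along a subsequence. We take one subsequence for all three values of $\theta$.

For $t\le k_0/(2\bar X)$ we have $k_n\ge k_0/2$, and hence $0\le f_n'(k_n)\le2(Y+1)/k_0$. The functions $\ln p_n$ are therefore uniformly Lipschitz near zero, and $p_n(0)\to1$. By (B.3) and dominated convergence, $M_n(\theta_j)\to M(\theta_j)$ for $j=1,2,3$.

So for some $n$,
$$\max\{M_n(\theta_1),M_n(\theta_3)\}<\bar a<M_n(\theta_2).$$
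The equation $M_n(\theta)=\bar a$ then has a solution in $(\theta_1,\theta_2)$ and another in $(\theta_2,\theta_3)$. At each solution, after normalizing $p_n(0)=1$, the capitalists meet their budgets. The worker meets his by (2). Both paths are equilibria by Proposition 1. Their allocations differ, because the ratio of a capitalist's weight to the worker's is strictly increasing in $\theta$. □
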